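\documentclass{llncs}

\usepackage{latexsym}
\usepackage{amssymb,amsmath}

\newcommand{\rank}{\textsc{Ranking}}
\newcommand{\like}{\textsc{Like}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{Exact Advice Rates in Online Fair Division \\ with Binary Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper determines how much advice an online mechanism needs in a basic model of fair division: $n$ items arrive in adversarial order, $n$ agents have 0/1 utilities, and some allocation gives each agent an item that they like. Our first contribution concerns the egalitarian welfare. For every integer $c\geq 2$, exactly $n\log_2\frac{c}{c-1}\pm O(\log n)$ bits from a deterministic oracle are necessary and sufficient to be $c$-competitive. Our second contribution concerns oracles that may randomize. For every fixed $\rho\in(0,1)$, giving \emph{each} agent a liked item with probability at least $\rho$ takes $\frac{\rho}{2-\rho}\,n\log_2\frac{1}{1-\rho}\pm o(n)$ bits. Our third contribution is the advice needed for any fixed fraction below $1$ of the optimal matching size, up to an additive $O(\log n)$. All three upper bounds come from lower bounds on the probability that a random priority order is unusually good. We prove these with an auction in which the agents bid for priorities.
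\end{abstract}

\section{Introduction}\label{sec:intro}

An online mechanism must allocate each item before it sees the next one. Competitive analysis measures what this costs against an offline optimum. Advice complexity measures how much of the loss can be recovered when an oracle, which knows the whole input, may send the mechanism a limited number of bits \cite{boyar2016}.

Aleksandrov and Walsh \cite{aw} brought these two measures to online fair division. They mainly consider $n$ agents and $n$ items that admit a perfect allocation. Without advice, the best competitive ratio for the egalitarian welfare is $n$. For this welfare and for the expected matching size, optimality takes $\lceil\log_2 n!\rceil$ bits (their Theorem 3). In between, their oracle names the recipients of some of the items. Naming $k$ recipients, which they count as $\lceil\log_2 k!\rceil$ bits, lets \rank\ match a fraction $\frac{(e-1)n+k}{en}$ of the agents (their Theorem 4). Naming $l$ agents lowers the egalitarian ratio to $n-l$ (their Table 1). A constant egalitarian ratio thus uses $\Theta(n\log n)$ bits.

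More is known for the matching size. A fraction $1-\eps$ needs $\Omega(n\log\frac1\eps)$ bits, and $O(n/\eps^5)$ bits suffice \cite{durr2016}. Chowdhury \cite{chowdhury2026} recently showed that, on triangular instances, the cost per agent approaches $\log_2\frac{1}{e\eps}$ as $\eps\to0$, and left general instances open. These results count the matched agents. They promise nothing to an individual agent.

This leaves two questions. What is the best guarantee for a given number of bits, if the oracle may use them in any way? And how many more bits does it take to protect every agent rather than the average one?

\emph{Our contributions:} We give three trade-offs in which the upper and lower bounds have the same leading constant. They hold for $n$ agents, $n$ items, 0/1 utilities and a perfect allocation.
\begin{enumerate}
\item With a deterministic oracle, an integer ratio $c\geq2$ for the egalitarian welfare costs $n\log_2\frac{c}{c-1}\pm O(\log n)$ bits (Theorem~\ref{thm:ew}). For example, one bit per agent lowers the ratio from $n$ to $2$, and asymptotically no fewer bits can do so.
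\item With a randomized oracle, giving each agent a liked item with a fixed probability $\rho\in(0,1)$ costs $\frac{\rho}{2-\rho}\,n\log_2\frac1{1-\rho}\pm o(n)$ bits (Theorem~\ref{thm:fair}). A third of a bit per agent is then enough for ratio $2$.
\item With either oracle, matching a fixed fraction $1-\eps$ of the agents costs $nR(\eps)\pm O(\log n)$ bits, where $R$ is the explicit function in (\ref{eq:R}) below (Theorem~\ref{thm:es}).
\end{enumerate}
The first two results turn the impossibility result of \cite{aw} into quantitative trade-offs for the worst-off agent. The third replaces their Theorem 4 by a bound that is optimal over all oracles. For non-integer $c$ and a deterministic oracle, our bounds do not have the same leading constant. The egalitarian upper bounds extend to general utilities, measured against the best perfect allocation, with $O(\log n)$ more bits and a loss of a factor $\frac{n-1}{n+1}$.

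Section~\ref{sec:pre} fixes the model. Section~\ref{sec:on} bounds the probability that \rank\ does well without advice. Sections~\ref{sec:det} and~\ref{sec:rand} derive the trade-offs for deterministic and randomized oracles. Section~\ref{sec:rel} discusses related work and open questions.

\section{Preliminaries}\label{sec:pre}

{\bf Online fair division instance:} There are $n\geq2$ agents $a_1,\ldots,a_n$ and $n$ items $o_1,\ldots,o_n$, which arrive in this order. When $o_j$ arrives, the utilities $u_{ij}$ are revealed, and the item is given to an agent or discarded. Agent $a_i$ \emph{likes} $o_j$ if $u_{ij}>0$. Unless we say otherwise, utilities are 0/1 and there is a \emph{perfect allocation}, which gives each agent one liked item. We fix one and call this item the agent's \emph{own} item. We often identify agents with their indices. We write $\log$ for $\log_2$ and $w(U)$ for $\sum_{i\in U}w_i$.

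{\bf Objectives:} An agent is \emph{served} if they receive an item that they like. The \emph{expected matching size} (ES) is the expected number of served agents. The \emph{egalitarian welfare} (EW) is the least expected utility of an agent. Its offline optimum is $1$, so a mechanism is \emph{$c$-competitive for (EW)} if every agent has expected utility at least $1/c$ on every instance. We omit the utilitarian welfare, which can be maximized without advice \cite{aw}.

{\bf Advice:} A mechanism with $b$ advice bits is a list of at most $2^b$ online mechanisms, possibly randomized, from which an oracle selects one. This covers every mechanism that reads at most $b$ bits from a tape. The choice of a \emph{deterministic} oracle depends only on the instance, as in \cite{aw}. A \emph{randomized} oracle may also toss coins and see the coins of the mechanism. Expectations are over all coins. The value of $n$ is known, and computation is not restricted.

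{\bf Mechanisms:} \like\ gives each item to a uniformly random agent who likes it. For an integer $c\geq1$, the mechanism $\rank_c$ takes distinct \emph{ranks} $y_i\in(0,1)$, where a smaller rank means a higher priority. Each item \emph{selects} the $c$ agents of smallest rank among those who like it and were not selected before, or all of them if there are fewer. It then goes to one of the selected agents uniformly at random. The case $c=1$ is \rank\ \cite{karp1990}. Only the order of the ranks matters. We write $\mu(U)$ for the probability that \rank, under a uniformly random order, leaves exactly the set $U$ unserved.

{\bf Prices:} Run $\rank_c$ on some of the agents, with ranks $y$. The \emph{price} $p_j(y)$ is the largest rank that $o_j$ selects if it selects $c$ agents, and is $1$ otherwise. The \emph{threshold} $\theta_i(y)$ of any agent $a_i$ is the largest price of an item that $a_i$ likes. If $a_i$ is selected, then $\theta_i(y)\geq y_i$.

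\begin{example}\label{exp:tri} $(${\bf Triangular instances}$)$
For a permutation $\tau$, let $o_t$ be liked by $a_{\tau(t)},\ldots,a_{\tau(n)}$. We say that these agents are \emph{present} in round $t$, and that $a_{\tau(t)}$ \emph{leaves} after it. The first $t$ items reveal only $\tau(1),\ldots,\tau(t-1)$. If $\tau$ is uniformly random, the leaving agent is therefore uniform among the $n-t+1$ present ones. All our lower bounds on advice use this distribution. \qed
\end{example}

{\bf Rates:} Let $\Phi(\kappa)=1+(\kappa-1)e^{\kappa}$. For $\eps\in(0,1]$ and $\rho\in(0,1)$, put
\begin{equation}\label{eq:R}
R(\eps)=\max_{\kappa\geq1}\,\bigl(\log\kappa-\eps\log\Phi(\kappa)\bigr),\qquad
F(\rho)=\frac{\rho}{2-\rho}\log\frac1{1-\rho}.
\end{equation}
The derivative in $\kappa$ of the first expression has the sign of $\int_0^1(1-u)e^{-\kappa u}\,du-\eps$. This integral decreases in $\kappa$, equals $1/e$ at $\kappa=1$, and is less than $1/\kappa$. Hence the maximizer satisfies $\kappa\leq1/\eps$, and $R(\eps)=0$ exactly when $\eps\geq1/e$. It also follows that $R(\eps)\leq\log\frac1\eps$. As $\eps\to0$, we have $R(\eps)=\log\frac1{e\eps}-O(\eps\log\frac1\eps)$.

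\section{Online Fair Division without Advice}\label{sec:on}

Roughly $\log\frac1p$ advice bits can name a good priority order whenever a random order is good with probability $p$. We therefore begin with lower bounds on such probabilities. We construct good orders by a randomized auction, and then show that the auction cannot favour any outcome by too much.

\subsection{An Auction for Priorities}\label{subsec:auction}

Give each agent $a_i$ a \emph{ladder} $\Xi_i\subset(0,1)$ of permitted ranks. A ladder is finite or is a sequence that decreases to $0$, and different ladders are disjoint. The \emph{bids} of $a_i$ are the pairs $(t,j)$ such that $t\in\Xi_i$ and $a_i$ likes $o_j$. They are listed by decreasing $t$ and, for equal $t$, by increasing $j$.

Each item \emph{holds} the $c$ bids of smallest rank that it has received so far, and rejects the others. As long as some agent has no held bid and has a bid left, one such agent submits their next bid. When the auction stops, let $U$ be the set of agents with no held bid. For $i\notin U$, let $y_i$ be the rank of the held bid. Prices and thresholds refer to these ranks.

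\begin{lemma}\label{lem:auction}
The following hold for any number of agents.
\begin{enumerate}
\item[(a)] If the auction stops, then $\rank_c$, run on the agents outside $U$ with ranks $y$, selects each of them by the item that holds their bid. Moreover, $\Xi_i\cap(y_i,\theta_i(y))=\emptyset$ for $i\notin U$, and $\Xi_i\cap(0,\theta_i(y))=\emptyset$ for $i\in U$.
\item[(b)] If all ladders are infinite and every non-empty set $X$ of agents together likes more than $|X|/c$ items, then the auction stops with $U=\emptyset$.
\item[(c)] If $c=1$ and the ladders are finite, then $U$ depends only on the ladders. For weights $w_i\in[0,W]$, replacing one ladder changes $w(U)$ by at most $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $a_i$ likes $o_j$ and is held by a later item. Then the bid $(y_i,j)$ was rejected, so $o_j$ holds $c$ smaller ranks. The first claim follows by induction on $j$. Next, take $t\in\Xi_i$ with $t>y_i$, or any $t\in\Xi_i$ if $i\in U$. Every item that $a_i$ likes has rejected rank $t$, so its price is below $t$. Hence $\theta_i(y)<t$.

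(b) Let $X$ be the set of agents who bid infinitely often, and let $J$ be the set of items that they like. Each item in $J$ rejects arbitrarily small ranks. From some time on, it therefore holds $c$ ranks below every rank that the agents outside $X$ ever submit. Thus $c|J|\leq|X|$, which forces $X=\emptyset$. No agent runs out of bids, so $U=\emptyset$.

(c) Call a set of bids \emph{closed} if it contains the first bid of each agent and, whenever it contains bids $(t,j)$ and $(t',j)$ with $t'<t$, also the successor of $(t,j)$ in its list, if there is one. The set of bids submitted in a complete run is closed. By induction over the run, it lies in every closed set. It is therefore the same in all runs, and it determines $U$.

Now let $a_i$ wait until the other agents have finished, and let $U^0$ be the set of those among them who have no held bid. This set does not depend on $\Xi_i$. From then on, at most one agent can bid at any time, because each bid causes at most one rejection. Hence $U$ consists of $U^0$ and at most one more agent. \qed
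\end{proof}

We next choose the ladders at random. Let $z:(0,1]\to(0,1]$ be non-decreasing and continuously differentiable, with $z(1)=1$. Put $Z(\theta)=\int_0^\theta z$, and let $A,q>0$. A random finite set $\Xi$ is a \emph{$(z,A,q)$-ladder} if
\begin{align}
\E\sum_{y\in\Xi}h(y)\,\one\bigl[\Xi\cap(y,\theta(y))=\emptyset\bigr]&\leq\int_0^1h(y)\,\frac{A\,z(y)}{z(\theta(y))}\,dy,\label{eq:L1}\\
\Pr\bigl[\Xi\cap(0,\theta)=\emptyset\bigr]&\leq\frac{A\,q\,(1-\theta)}{z(\theta)}.\label{eq:L2}
\end{align}
Here (\ref{eq:L1}) must hold for all measurable functions $h\geq0$ and $\theta(y)\in[y,1]$, and (\ref{eq:L2}) for all $\theta\in(0,1]$. By (\ref{eq:L1}), independent ladders are almost surely disjoint.

We use Mecke's formula \cite[Theorem 4.1]{last2017}. For a Poisson process $\eta$ with intensity function $\nu$ and a measurable $f\geq0$, it states that $\E\sum_{y\in\eta}f(y,\eta\setminus\{y\})=\int\E f(y,\eta)\,\nu(y)\,dy$.

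\begin{lemma}\label{lem:exist}
If $Z/z$ is non-decreasing and $z(\theta)\leq A\bigl(Z(\theta)+q(1-\theta)\bigr)$ for all $\theta$, then a $(z,A,q)$-ladder exists.
\end{lemma}

\begin{proof}
Let $G=\min\{1,AZ/z\}$. This function is non-decreasing and locally Lipschitz on $(0,1]$. It tends to $0$ at $0$, because $Z(\theta)\leq\theta z(\theta)$, and $G(1)=1$. Draw $Y$ with distribution function $G$. Let $\Xi$ consist of $Y$ and a Poisson process on $(Y,1)$ with intensity $z'/z$. The left side of (\ref{eq:L2}) is $1-G(\theta)$, so (\ref{eq:L2}) follows from the assumed inequality.

For $Y\leq y\leq\theta$, the Poisson process avoids $(y,\theta)$ with probability $z(y)/z(\theta)$. By Mecke's formula, the left side of (\ref{eq:L1}) equals
\[
\int_0^1h(y)\Bigl(G'(y)+G(y)\frac{z'(y)}{z(y)}\Bigr)\frac{z(y)}{z(\theta(y))}\,dy=\int_0^1h(y)\frac{(Gz)'(y)}{z(\theta(y))}\,dy.
\]
Where $G<1$, we have $(Gz)'=Az$. Where $G=1$, we have $(Gz)'=z'\leq z^2/Z\leq Az$ almost everywhere, because $(Z/z)'\geq0$ and $z\leq AZ$. \qed
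\end{proof}

The next lemma is the key step. The function $z$ cancels from the bound, whatever the instance.

\begin{lemma}\label{lem:compare}
Let $c=1$, and give the agents independent $(z,A_i,q_i)$-ladders with a common $z$. For every set $U$, the auction ends with $U$ with probability at most
\[
\mu(U)\cdot\prod_{i=1}^nA_i\cdot\prod_{i\in U}q_i .
\]
\end{lemma}

\begin{proof}
Let $V$ be the set of rank vectors $y=(y_i)_{i\notin U}$ for which \rank, run on the agents outside $U$, serves all of them. If the auction ends with $U$, then some $y\in V\cap\prod_{i\notin U}\Xi_i$ satisfies the conditions on the ladders in Lemma~\ref{lem:auction}(a). We bound the probability by the expected number of such $y$. Apply (\ref{eq:L1}) to the agents outside $U$ one at a time, each time conditioning on the other ladders. Then apply (\ref{eq:L2}) to the agents in $U$. This gives the bound
\[
\int_V\ \prod_{i\notin U}\frac{A_i\,z(y_i)}{z(\theta_i(y))}\ \prod_{i\in U}\frac{A_i\,q_i\,(1-\theta_i(y))}{z(\theta_i(y))}\ dy .
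\]
The threshold of an agent is at least the price of their own item. Each rank $y_i$ is the price of exactly one item, and all other prices are $1$. Hence
\[
\prod_{i=1}^nz(\theta_i(y))\geq\prod_{j=1}^nz(p_j(y))=\prod_{i\notin U}z(y_i).
\]
It remains to show that $\int_V\prod_{i\in U}(1-\theta_i(y))\,dy\leq\mu(U)$. This integral is the volume of the set of vectors in $(0,1)^n$ that extend some $y\in V$ by ranks $y_i>\theta_i(y)$ for $i\in U$. Adding agents with such ranks changes no selection. So \rank\ leaves exactly $U$ unserved on each of these vectors. \qed
\end{proof}

To obtain tail bounds, we change the ladders gradually until the auction crosses the target. A \emph{chain} is a sequence of random profiles of finite ladders, indexed by $t=0,\ldots,N$, in which consecutive profiles differ in the ladder of one agent. Let $U_t$ be the set $U$ for profile $t$ and $c=1$.

\begin{lemma}\label{lem:cross}
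Let $w_i\in[0,W]$ and suppose that $\Pr[w(U_N)\leq x]\geq\frac12$. Suppose also that $\Pr[U_t=U]\leq K\mu(U)$ whenever $t=0$ or $x-W<w(U)\leq x$. Then
\[
\sum_{U:\,w(U)\leq x}\mu(U)\geq\frac1{2K(N+1)}.
\]
\end{lemma}

\begin{proof}
For some $t$, with probability at least $\frac1{2(N+1)}$, this $t$ is the first index with $w(U_t)\leq x$. On that event, $t=0$ or $w(U_t)>x-W$, by Lemma~\ref{lem:auction}(c). Now sum the assumed bound over the possible values of $U_t$. \qed
\end{proof}

\subsection{Expected Matching Size}\label{subsec:tail-es}

\begin{theorem}\label{thm:tail}
For every instance and every integer $1\leq d\leq n$, \rank\ with a uniformly random order leaves at most $d$ agents unserved with probability $\Omega(n^{-4})\cdot2^{-nR(d/n)}$.
\end{theorem}

\begin{proof}
For $\kappa\geq1$, put $q_\kappa=1/\Phi(\kappa)$ and $z_\kappa(\theta)=q_\kappa\bigl(1+(\kappa-1)e^{\kappa\theta}\bigr)$. Then
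\[
z_\kappa(\theta)=\kappa\bigl(Z_\kappa(\theta)+q_\kappa(1-\theta)\bigr),
\]
since both sides have the same limit at $0$ and the same derivative. It follows that $\kappa Z_\kappa/z_\kappa=1-\kappa q_\kappa(1-\theta)/z_\kappa$ is non-decreasing. Lemma~\ref{lem:exist} gives a $(z_\kappa,\kappa,q_\kappa)$-ladder, which we call a $\kappa$-ladder.

Let $\psi_\kappa(\theta)=\ln(1+(\kappa-1)e^{\kappa\theta})$. The bounds in (\ref{eq:L1}) and (\ref{eq:L2}) are given by $\kappa e^{\psi_\kappa(y)-\psi_\kappa(\theta)}$ and $\kappa(1-\theta)e^{-\psi_\kappa(\theta)}$. Treating $\kappa\leq2$ and $\kappa\geq2$ separately, we find
\[
0\leq\frac{\partial\psi_\kappa(\theta)}{\partial\kappa}\leq1+\frac{e^{\kappa\theta}}{1+(\kappa-1)e^{\kappa\theta}}\leq1+e^2<9.
\]
Hence both a $\kappa$-ladder and a $(\kappa+\frac1n)$-ladder are $(z_\kappa,e^{10/n}\kappa,q_\kappa)$-ladders.

Start with independent $1$-ladders. Go through the agents cyclically, each time drawing a fresh ladder whose parameter is larger by $\frac1n$, until all parameters equal $4n^2$. This is a chain with $N+1\leq4n^4$. By Lemma~\ref{lem:compare}, we have $\Pr[U_0=U]\leq\mu(U)$ for all $U$. If $|U|=d$, then for each $t$ there is a $\kappa\geq1$ such that
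\[
\Pr[U_t=U]\leq e^{10}\kappa^n\Phi(\kappa)^{-d}\mu(U)\leq e^{10}\,2^{nR(d/n)}\mu(U).
\]
Finally, with $\kappa=4n^2$, we have $\Pr[U_N\neq\emptyset]\leq\kappa^n/\Phi(\kappa)\leq\kappa^ne^{-\kappa}\leq e^{-2n}$. Apply Lemma~\ref{lem:cross} with unit weights and $x=d$. \qed
\end{proof}

\subsection{Egalitarian Welfare}\label{subsec:tail-ew}

There are two ways to protect each agent. The first is to let several agents share an item.

\begin{theorem}\label{thm:all}
For every instance and every integer $c\geq2$, $\rank_c$ with a uniformly random order selects all $n$ agents with probability at least $(1-\frac1c)^n$.
\end{theorem}

\begin{proof}
Let the ladders be independent Poisson processes on $(0,1)$ with intensity $1/t$. By the perfect allocation and Lemma~\ref{lem:auction}(b), the auction stops with $U=\emptyset$. Let $V\subseteq(0,1)^n$ be the set of rank vectors for which all agents are selected. A ladder avoids $(y,\theta)$ with probability $y/\theta$. As in Lemma~\ref{lem:compare}, we count the vectors that satisfy Lemma~\ref{lem:auction}(a). There is always at least one, so Mecke's formula gives
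\[
1\leq\int_V\prod_{i=1}^n\frac1{y_i}\cdot\frac{y_i}{\theta_i(y)}\,dy\leq\int_V\prod_{j=1}^n\frac1{p_j(y)}\,dy\leq\int_V\prod_{i=1}^ny_i^{-1/c}\,dy .
\]
The last step holds because $p_j(y)$ is at least the product of $y_i^{1/c}$ over the agents that $o_j$ selects. The function $(1-\frac1c)y^{-1/c}$ is a probability density on $(0,1)$, and independent ranks with this density induce a uniformly random order. So the last integral is $(1-\frac1c)^{-n}$ times the probability in the statement. \qed
\end{proof}

The second way is to mix several priority orders. For this, we need a tail bound under arbitrary weights on the agents.

\begin{theorem}\label{thm:weights}
Let $\rho\in(0,1)$, and let $w_i\in[0,\sqrt n]$ satisfy $\sum_iw_i\leq n$. For every instance, \rank\ with a uniformly random order leaves a total weight of at most $(1-\rho)n+\sqrt n$ unserved with probability
\[
\Omega\Bigl(\frac{1}{n^3(1+F(\rho))}\Bigr)\cdot2^{-nF(\rho)}.
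\]
\end{theorem}

\begin{proof}
Put $\eps=1-\rho$, $C=2^{F(\rho)}$ and $\theta^*=1-\eps/C$. Then $C^{1+\eps}=\eps^{-\rho}$, and so $(1-\theta^*)^{1+\eps}=\eps^2$. On $(0,\theta^*]$, define $z=Z'$ by
\[
Z(\theta)=\frac\rho C\Bigl(\frac{1-(1-\theta)^{1+\eps}}{1-\eps^2}\Bigr)^{1/\eps}.
\]
Differentiating $Z^\eps$ shows that
\begin{equation}\label{eq:ode}
z(\theta)=C\Bigl(\frac{Z(\theta)}\rho\Bigr)^{\rho}\Bigl(\frac{1-\theta}\eps\Bigr)^{\eps}.
\end{equation}
In particular, $Z(\theta^*)=\rho/C$ and $z(\theta^*)=1$. Set $z=1$ on $[\theta^*,1]$. By (\ref{eq:ode}), $z/Z$ decreases on $(0,\theta^*]$, and it clearly decreases afterwards. On $(0,\theta^*]$, the function $z'/z=\rho z/Z-\eps/(1-\theta)$ decreases, and it vanishes at $\theta^*$. Thus $z$ is non-decreasing and continuously differentiable.

We claim that, for every $q\in(0,1]$ and every $\theta$,
\[
z(\theta)\leq Cq^{-\eps}\bigl(Z(\theta)+q(1-\theta)\bigr).
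\]
For $\theta\leq\theta^*$, apply the weighted AM--GM inequality to $Z/\rho$ and $q(1-\theta)/\eps$ with weights $\rho$ and $\eps$, and use (\ref{eq:ode}). For $\theta\geq\theta^*$, we have $C(Z+1-\theta)=1$ and $C(1-\theta)\leq\eps$. Therefore $C(Z+q(1-\theta))\geq\rho+\eps q\geq q^\eps$. This proves the claim.

By Lemma~\ref{lem:exist}, for each $s\geq0$ we can give $a_i$ a $(z,Ce^{\eps sw_i},e^{-sw_i})$-ladder. Form a chain by raising these parameters cyclically, in steps of $\frac1n$, from $0$ to $S=\lceil n\ln C\rceil+1$. Thus $N=Sn^2$. If all parameters of profile $t$ lie in $\{s,s+\frac1n\}$, then Lemma~\ref{lem:compare} gives
\[
\Pr[U_t=U]\leq e\,C^n\,e^{s(\eps n-w(U))}\mu(U).
\]
This is at most $eC^n\mu(U)$ if $t=0$ or $w(U)>\eps n$. In the last profile all parameters equal $S$, and Lemma~\ref{lem:compare} gives $\Pr[w(U_N)>\eps n+\sqrt n]\leq C^ne^{-S\sqrt n}\leq1/e$. Apply Lemma~\ref{lem:cross} with $W=\sqrt n$ and $x=\eps n+\sqrt n$. \qed
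\end{proof}

\section{Online Fair Division with Deterministic Advice}\label{sec:det}

We turn the probabilities into advice by a standard covering argument (cf.\ \cite{bockenhauer2011} and \cite[Lemma 2]{chowdhury2026}).

\begin{lemma}\label{lem:cover}
Suppose that each of $M$ conditions is met by a uniformly random order with probability at least $p$. Then there is a list of at most $p^{-1}\ln M+1$ orders such that each condition is met by one of them.
\end{lemma}

\begin{proof}
Among $k>p^{-1}\ln M$ independent orders, the expected number of unmet conditions is at most $Me^{-pk}<1$. \qed
\end{proof}

\subsection{Expected Matching Size}\label{subsec:es}

\begin{theorem}\label{thm:es}
Let $1\leq d\leq n$ be an integer. With $nR(d/n)+O(\log n)$ bits from a deterministic oracle, \rank\ serves at least $n-d$ agents on every instance. Conversely, even with a randomized oracle, every mechanism whose (ES) is always at least $n-d$ needs
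\[
b\geq nR(d/n)-\frac nd\log e-2\log(d+1).
\]
\end{theorem}

\begin{proof}
There are at most $2^{n^2}$ instances, so the upper bound follows from Theorem~\ref{thm:tail} and Lemma~\ref{lem:cover}. The oracle names an order from the list.

For the lower bound, consider a deterministic mechanism without advice on a random triangular instance. Call it \emph{greedy} if it serves a new agent whenever it can. Any mechanism is dominated by a greedy one, which copies its choice when that serves a new agent and otherwise serves any new agent if possible. Under a greedy mechanism, the number of unserved present agents drops by one with each item, unless it is zero. A uniformly random present agent then leaves. Hence the final number of unserved agents has the same law for all greedy mechanisms. We may therefore compute it for \rank\ with a random order, on the instance in which $a_i$ likes $o_1,\ldots,o_i$.

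Use the ranks $1,\ldots,n$, and suppose that exactly $D$ agents are unserved. The allocated items are $o_1,\ldots,o_{n-D}$, and the ranks of their recipients increase in this order. The agents $a_{n-D+1},\ldots,a_n$ like a discarded item, so they are served. From each of them, follow the path that leads from the recipient of $o_j$ to $a_j$, until it reaches an unserved agent. These $D$ paths are disjoint and end at the $D$ unserved agents. Every agent $a_i$ outside them receives $o_i$, since no agent receives an item with a larger index.

Along a path, the indices of the items decrease, so the ranks of the served agents decrease. The last agent has a larger rank than their predecessor, to whom they lost their own item. Write down the ranks along the $D$ paths in turn, followed by the other ranks in decreasing order. We obtain a word with $D$ blocks and a decreasing tail, where each block ends at its first ascent.

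This word determines the order. Indeed, it determines the blocks, whose last entries are the ranks of the unserved agents. The $k$-th smallest of the remaining ranks receives $o_k$. This identifies the agents along each path, one after another, and also those in the tail.

A block of length $k\geq2$ has $k-1$ possible patterns, and $\sum_{k\geq2}(k-1)x^k/k!=\Phi(x)$. So the probability of exactly $D$ unserved agents is at most the coefficient of $x^n$ in $e^x\Phi(x)^D$. This is at most $e^\kappa\Phi(\kappa)^D\kappa^{-n}$ for every $\kappa\geq1$. Choose the maximizer $\kappa\leq n/d$ in $R(d/n)$ and sum over $D\leq d$. A deterministic mechanism without advice thus serves at least $n-d$ agents with probability at most
\[
P=(d+1)\,e^{n/d}\,2^{-nR(d/n)}.
\]
A mechanism with $b$ bits does so with probability at most $2^bP$, as we see by fixing its coins and taking a union bound. If its (ES) is at least $n-d$, this probability is at least $\frac1{d+1}$ by Markov's inequality. \qed
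\end{proof}

The perfect allocation is not needed for a fixed fraction of the optimum.

\begin{corollary}\label{cor:es}
Fix $\eps\in(0,1)$. Serving a fraction $1-\eps$ of the optimum on all instances with $n$ agents and $n$ items takes $nR(\eps)\pm O(\log n)$ bits, whether or not a perfect allocation is promised.
\end{corollary}

\begin{proof}
For the lower bound, take $d=\lceil\eps n\rceil$. For the upper bound, restrict the instance to the agents and items of a maximum matching, of size $k$ say. Under a fixed order, deleting agents or items never increases the matching size of \rank\ (see \cite[Theorem 7]{durr2016}). If $\eps k<1$, a random order serves all $k$ agents of the restriction with probability at least $1/k!=\Omega(1)$, because some order does by Theorem 1's auction with long enough ladders, or directly by the argument below. Otherwise, apply Theorem~\ref{thm:tail} with $d=\lfloor\eps k\rfloor$, noting that $kR(d/k)\leq nR(\eps)+\log\Phi(2/\eps)$. Then apply Lemma~\ref{lem:cover}.

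To see that some order serves all $k$ agents, take $\kappa$-ladders with $\kappa=4k^2$. As at the end of the proof of Theorem~\ref{thm:tail}, the auction has $U=\emptyset$ with positive probability, and Lemma~\ref{lem:auction}(a) gives the order. \qed
\end{proof}

For comparison, take $k=n/2$ in Theorem 4 of \cite{aw}. That mechanism uses $\lceil\log k!\rceil$ bits and may leave about $n/(2e)$ agents unserved. Theorem~\ref{thm:es} gives the same guarantee with less than $0.65n+O(\log n)$ bits. With the full $\lceil\log k!\rceil$ bits, it leaves only $O(\sqrt n)$ agents unserved. The optimality stated in \cite{aw} therefore does not extend to arbitrary oracles.

\subsection{Egalitarian Welfare}\label{subsec:ew}

\begin{theorem}\label{thm:ew}
Let $c\geq2$ be an integer. The least number $b$ of bits from a deterministic oracle with which a mechanism is $c$-competitive for (EW) satisfies
\[
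n\log\frac c{c-1}-2\log(n+1)\ \leq\ b\ \leq\ n\log\frac c{c-1}+2\log n+1 .
\]
For every real $c>1$, with $a=\lceil\frac1{c-1}\rceil$, we have $b\geq n\log\frac c{c-1}-\log\bigl((n+1)\binom{n+a}a\bigr)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:all} and Lemma~\ref{lem:cover}, there is a list of at most $n^2(\frac c{c-1})^n$ orders such that, on each instance, $\rank_c$ selects all agents under one of them. The oracle names this order. Each agent then receives a liked item with probability at least $1/c$.

For the lower bound, fix the advice string and draw a random triangular instance. The expected utilities from the first $t$ items depend only on $\tau(1),\ldots,\tau(t-1)$, and they sum to at most $t$. So at most $ct$ agents have reached expected utility $1/c$ after round $t$. If the $t-1$ agents who have left are all among them, then at most $(c-1)t+1$ present agents are. For every $k\leq n$, the probability that this advice string guarantees $1/c$ to all agents is therefore at most
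\[
\prod_{t=1}^k\frac{(c-1)t+1}{n-t+1}\leq\frac{(c-1)^k}{\binom nk}\prod_{t=1}^k\Bigl(1+\frac at\Bigr)\leq\frac{(c-1)^k}{\binom nk}\binom{n+a}a .
\]
The $n+1$ terms $\binom nk(c-1)^{-k}$ sum to $(\frac c{c-1})^n$. For the $k$ with the largest term, the bound is at most $(n+1)\binom{n+a}a(1-\frac1c)^n$. Every instance needs a successful advice string, so $2^b$ times this quantity is at least $1$. For $c\geq2$, we have $a=1$. \qed
\end{proof}

For real $c>2$, we can use $\lfloor c\rfloor$ in the upper bound, which loses a factor of at most $2$ in the leading term. Below $2$, we determine the order of growth.

\begin{proposition}\label{prop:small}
For $1+\frac1n\leq c\leq2$, being $c$-competitive for (EW) with a deterministic oracle takes $\Theta(n\log\frac c{c-1})$ bits.
\end{proposition}

\begin{proof}
Since $a\leq n$, Theorem~\ref{thm:ew} gives $b\geq n\log\frac c{c-1}-O(n)$. Since $c\leq2$, it also gives $b\geq n-O(\log n)$. Together, these prove the lower bound.

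For the upper bound, let $L=\lceil\frac c{c-1}\rceil$ and replace each agent by $L-1$ copies. Number the copies $h=1,\ldots,H$, keeping those of each agent consecutive. Copy $h$ has the ladder of ranks $2^{-\ell}(1+\frac h{H+1})$, for the \emph{levels} $\ell=1,2,\ldots$. Run the auction with $L$ held bids per item. By Lemma~\ref{lem:auction}, $\rank_L$ selects every copy under the final ranks. Each agent thus has expected utility at least $\frac{L-1}L\geq\frac1c$.

Let $\ell_h$ be the final level of copy $h$. Let $g_j$ be the least level that $o_j$ holds if it holds $L$ bids, and $0$ otherwise. If $h$ likes $o_j$, then $\ell_h\leq g_j+1$, since either $\ell_h=1$ or $o_j$ rejected $h$ at level $\ell_h-1$. Applying this to the own items gives
\[
L\sum_jg_j\leq\sum_h\ell_h\leq(L-1)\sum_j(g_j+1).
\]
Hence $\sum_jg_j\leq(L-1)n$ and $\sum_h\ell_h\leq L^2n$. Applying it to the item that holds another copy of the same agent shows that their levels differ by at most one. So the sum of an agent's levels determines these levels up to a permutation of the copies, which does not affect the allocation. The oracle sends the $n$ sums. They have at most $\binom{L^2n+n}n\leq(e(L^2+1))^n$ possible values. \qed
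\end{proof}

With general utilities, the benchmark of \cite{aw} is the largest egalitarian welfare $v$ of a perfect allocation. The mechanism knows neither $v$ nor the range of the utilities.

\begin{proposition}\label{prop:general}
Suppose that $b$ bits guarantee an (EW) of at least $\rho$ with 0/1 utilities. Then $b+O(\log n)$ bits from the same kind of oracle guarantee an (EW) of at least $\frac{n-1}{n+1}\rho v$ with general utilities, on instances with a perfect allocation.
\end{proposition}

\begin{proof}
Let $o_r$ be the first item for which some utility $u_{ir}$ lies in $[v,n^2v]$. It exists because $v$ is one of the utilities. The oracle sends $r$, $i$ and the integer $k=O(n\log n)$ for which $v'=u_{ir}(1+\frac1n)^{-k}$ lies in $(\frac n{n+1}v,v]$.

Define a 0/1 instance in which an agent likes an item before $o_r$ if their utility exceeds $n^2v$, and likes any other item if their utility is at least $v'$. This instance has a perfect allocation. The mechanism can construct it from round $r$ on, because each earlier utility is either less than $v<2v'$ or greater than $n^2v\geq2v'$. The oracle also sends the $b$ bits for this instance.

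With probability $\frac1n$, run \like\ throughout. Otherwise, discard the items before $o_r$, simulate the 0/1 mechanism on them in round $r$, and follow it from then on. An agent with a utility above $n^2v$ has expected utility at least $v$ from \like. Any other agent likes no item before $o_r$ in the 0/1 instance, and so has expected utility at least $(1-\frac1n)\rho v'$. \qed
\end{proof}

\section{Online Fair Division with Randomized Advice}\label{sec:rand}

We now ask that each agent be served with probability at least $\rho$. This implies an (EW) of at least $\rho$. The two requirements are the same for mechanisms that give each agent at most one item, such as \rank.

\begin{theorem}\label{thm:fair}
Fix $\rho\in(0,1)$. The least number $b$ of bits from a randomized oracle with which every agent is served with probability at least $\rho$ on every instance satisfies
\[
nF(\rho)-O(\log n)\ \leq\ b\ \leq\ nF(\rho)+O(\sqrt n\log n).
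\]
The upper bound is attained by a deterministic mechanism that gives each agent at most one item. Only the oracle randomizes.
\end{theorem}

\begin{proof}
Let $\eps=1-\rho$. For the upper bound, let $n$ be large and put $\rho'=\rho+2/\sqrt n<1$. There are at most $2^{n^2}(n+1)^n$ pairs of an instance and a vector $w'$ of multiples of $1/\sqrt n$ in $[0,\sqrt n]$ with sum at most $n$. Apply Theorem~\ref{thm:weights} with $\rho'$, and then Lemma~\ref{lem:cover}. We obtain a list of $2^{nF(\rho')}n^{O(1)}$ orders such that, for each pair, one of them leaves a weight of at most $\eps n-\sqrt n$ unserved.

An advice string names an order from this list and reserves at most $\sqrt n$ items for distinct agents. The mechanism gives the reserved items to these agents, and runs \rank\ on the other agents and items. Since $F(\rho')=F(\rho)+O(1/\sqrt n)$, the length of the string is as claimed.

Fix an instance and any weights $w_i\geq0$ with sum $n$. Reserve their own items for the agents with $w_i>\sqrt n$, of whom there are fewer than $\sqrt n$. This amounts to running \rank\ on a modified instance, in which each of these agents likes only their own item and nobody else likes it. Set their weights to $0$, and round the other weights down to multiples of $1/\sqrt n$. The rounding loses at most $\sqrt n$ in total. Hence some advice string leaves a $w$-weight of at most $\eps n$ unserved.

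This holds for every $w$. Apply the minimax theorem to the finite game in which one player picks an advice string, the other picks an agent, and the first player loses if this agent is unserved. It gives a distribution over advice strings under which each agent is unserved with probability at most $\eps$. The oracle samples from this distribution.

For the lower bound, draw a random triangular instance. Let $\omega$ denote the coins of the mechanism and $\alpha$ the advice. The chain rule for mutual information gives
\[
b\geq I(\tau;\alpha\mid\omega)=\sum_{t=1}^nI\bigl(\tau(t);\alpha\mid\omega,\tau(1),\ldots,\tau(t-1)\bigr).
\]
Let $S_t$ be the set of agents who are present in round $t$ and are served by the end of it. This set is determined by $\alpha$, $\omega$ and $\tau(1),\ldots,\tau(t-1)$. Each leaving agent is served with probability at least $\rho$. Therefore
\[
\Pr[\tau(t)\in S_t]\geq\rho\qquad\text{and}\qquad\E|S_t|\leq t-\rho(t-1)=1+\eps(t-1).
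\]
Write $\kl(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. Given $\omega$ and $\tau(1),\ldots,\tau(t-1)$, the value $\tau(t)$ is uniform among the present agents. By data processing and the joint convexity of relative entropy, the $t$-th term is at least
\[
\kl\Bigl(\Pr[\tau(t)\in S_t]\ \Big\|\ \frac{\E|S_t|}{n-t+1}\Bigr).
\]
Put $u_t=(t-1+1/\eps)/n$. If $u_t\leq\rho$, then $\frac{\E|S_t|}{n-t+1}\leq\frac{\eps u_t}{1-u_t}\leq\rho$. For $y\leq x$, the function $\kl(x\|y)$ increases in $x$ and decreases in $y$. So the term is at least $g(u_t)$, where
\[
g(u)=\kl\Bigl(\rho\,\Big\|\,\frac{\eps u}{1-u}\Bigr)=\rho\log\frac\rho\eps+\eps\log\eps+\log(1-u)-\rho\log u-\eps\log\bigl(1-(1+\eps)u\bigr).
\]
On $(0,\rho]$, the function $g$ decreases and is at most $\log\frac1u+O(1)$. Hence
\[
b\geq n\int_{u_1}^\rho g(u)\,du\geq n\int_0^\rho g(u)\,du-O(\log n).
\]
We integrate term by term, using $1-(1+\eps)\rho=\eps^2$. All terms except the multiples of $\log\eps$ cancel, and we get
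\[
\int_0^\rho g(u)\,du=\Bigl(\rho^2+\eps^2-\frac{2\eps^3}{1+\eps}\Bigr)\log\frac1\eps=\frac{1-\eps}{1+\eps}\log\frac1\eps=F(\rho).
\]
This completes the proof. \qed
\end{proof}

For each fixed integer $c\geq2$, Theorems~\ref{thm:ew} and~\ref{thm:fair} show that a randomized oracle reaches ratio $c$ for (EW) with asymptotically at most a fraction $\frac1{2c-1}$ of the bits that a deterministic oracle needs. Table~\ref{tab:one} collects the three rates.

\begin{table}[h]
\centering
\caption{Advice bits per agent as $n\to\infty$, for fixed $\rho\in(0,1)$, $n$ items, 0/1 utilities and a perfect allocation.}
\label{tab:one}
\begin{tabular}{|l|l|c|c|}
\hline
{\bf Guarantee} & {\bf Oracle} & {\bf Rate} & {\bf At $\rho=1/2$}\\ \hline
(ES) at least $\rho n$ & either & $R(1-\rho)$ & $0$\\
each agent served with probability $\rho$ & randomized & $\frac\rho{2-\rho}\log\frac1{1-\rho}$ & $1/3$\\
(EW) at least $\rho$, for integer $1/\rho$ & deterministic & $\log\frac1{1-\rho}$ & $1$\\ \hline
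\end{tabular}
\end{table}

\section{Related Work and Conclusions}\label{sec:rel}

We determined three advice rates in the model of Aleksandrov and Walsh \cite{aw}. In each case, a suitably advised \rank\ mechanism attains the rate on all instances, and the triangular instances show that no mechanism does better.

For the matching size, Miyazaki \cite{miyazaki2014} settled exact optimality, and Mikkelsen \cite{mikkelsen2016} showed that beating $1-\frac1e$ needs linear advice. The closest works to ours are those of D\"urr, Konrad and Renault \cite{durr2016} and Chowdhury \cite{chowdhury2026}. Corollary~\ref{cor:es} closes the gap in the former and answers the matching case of the first open question in the latter. Chowdhury also covers triangular instances by random priority orders, and bounds the load of the present agents by the loss so far. Our lower bounds use the same accounting. The use of information in Theorem~\ref{thm:fair} follows \cite{emek2011,mikkelsen2016}. Mihail and Tr\"obst \cite{mihail2021} bound the probability that \rank\ does unusually badly, whereas we bound the probability that it does unusually well. Cohen and Panigrahi \cite{cohen2023} obtain near-optimal fractional max-min allocations from one learned parameter per agent. We are not aware of earlier sharp bounds on the number of bits needed to protect every agent in our model.

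Several ingredients of our proofs are classical. The auction is a form of deferred acceptance \cite{gale1962}, and Lemma~\ref{lem:auction}(c) uses its independence of the order of proposals \cite{mcvitie1971}. Promoting rejected agents is familiar from ascending auctions \cite{demange1986} and from Kir\'aly's algorithm \cite{kiraly2011}. Counting stable outcomes by an integral goes back to Knuth and Pittel \cite{knuth1976,pittel1989}. Comparing an agent with the price of their own item is central to the primal-dual analysis of \rank\ \cite{devanur2013}. The words in the proof of Theorem~\ref{thm:es} are those counted in the study of non-overlapping descents \cite{kitaev2005}. What we add is the random ladders, which make this integral comparable with the law of \rank\ on every instance.

Some questions remain. We do not know whether $\log\frac c{c-1}$ is also the rate for non-integer $c$. With a randomized oracle, the rate for (EW) might be below $F(\rho)$ if agents may receive several items. Finally, our lists of priority orders come from the probabilistic method, and it would be useful to construct them efficiently.

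\end{document}
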